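# Randomized Visual Search Using Fractional Covers: Per-Scene Bounds and the Price of an Unknown Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of recognizer queries needed to find a first target among candidates in a metric space, when some target is separated from all distractors by an unknown positive margin. Avraham and Lindenbaum showed that the size $c$ of a metric cover gives the deterministic worst case over a family of scenes. We give bounds for each individual scene, using a fractional cover size $\tau\le c$. On every scene, the optimal worst-case expected cost $R$ of an algorithm that is told the margin lies between $(\tau+1)/2$ and $\tau$. A polynomial-time randomized algorithm that is not told the margin has expected cost below $4\tau$, and hence below $8R$. We prove that the constant 4 is optimal for all algorithms that are not told the margin, and that 8 is optimal for polynomial-time ones unless NP = RP. With unlimited computation, the best ratio to $R$ lies between 4.397 and 4.625. We also characterize the attainable tail bounds that depend only on the cost divided by $\tau$. The limitations hold in Euclidean spaces of unrestricted dimension.

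## 1 Introduction

A system that looks for an object in an image usually has many places to examine and an expensive way of examining each. Studies of human vision suggest that similarity within the scene determines how much of this work can be avoided. In the theory of Duncan and Humphreys [6], search is fast when the distractors resemble one another and differ from the target.

Avraham and Lindenbaum [1] (see also [2]) turned this observation into a theorem. Suppose that some target is at distance at least $d_0$ from all distractors, and that the smallest cover of the candidates by sets of diameter less than $d_0$ has size $c$. They proved that every deterministic algorithm needs $c$ queries on some such task. They also proved that FLNN, the farthest-first traversal of Gonzalez [11], needs at most $c$ queries without knowing $d_0$. The measure was later adapted to predict human performance [3]. The lower bound, however, comes from one specially constructed scene. Other scenes with the same cover size may be far easier, and FLNN may fail to exploit this.

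Related ordering problems have been studied in combinatorial optimization. Kozma [13] showed that farthest-first traversal has the best possible worst-case ratio when the objective is the covering *radius* of every prefix. Our objective is the number of queries. For objectives of this kind, doubling and online bidding [5] give constant ratios. For example, querying minimum ball covers under doubling size budgets is within a factor 4 of the best deterministic search that knows $d_0$, although finding these covers is NP-hard. Hetland [12] connects a different metric search problem to dominating sets. The closest technical work concerns min-sum set cover, where the hidden set has a known distribution. Feige, Lovász and Tetali [9] proved that its approximation threshold is 4, and Bansal et al. [4] obtained the factor 4 by rounding a linear program at rate $2/t$. There the benchmark is a single ordering. Our benchmark may use a different random ordering for every margin.

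We first give a difficulty measure that is correct within a factor 2 on *every* scene, even for randomized algorithms. We then determine what it costs not to know the margin. The optimal factor is 4 relative to the measure. For polynomial-time algorithms it is 8 relative to the best algorithm that knows the margin, unless NP = RP. The algorithm attaining both factors adapts the rate of [4]. The main new results are the matching lower bounds, the bounds for unlimited computation, and the characterization of tails.

**Paper outline:** Sect. 2 sets up the model. Sect. 3 introduces the measure and proves the main theorem. Sect. 4 treats unlimited computation and the distribution of the search time. Sect. 5 compares the guarantees with those of FLNN, and Sect. 6 discusses what remains open.

## 2 Framework

### 2.1 The Context – Scenes, Tasks and Margins

A *scene* is a set $X$ of $n$ candidates in a metric space with distance $d$. It is *Euclidean* if its distances are realized in some Euclidean space. A *task* $(X,l)$ labels each candidate as a target or a distractor, with at least one target.

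The *margin* $d_T$ of a task is the max-min-target-distance of [1]: the maximum, over targets, of the distance to the closest distractor. It is $\infty$ if there are no distractors. Throughout the paper we assume $d_T>0$.

For $r\in(0,\infty]$, let $B_r(x)=\{y\in X: d(x,y)<r\}$. Then

$$d_T\ge r\iff\text{some ball }B_r(x),\ x\in X,\text{ contains only targets.}\tag{1}$$

### 2.2 Algorithms Framework

An algorithm sees the scene and asks an error-free recognition oracle for labels. All answers before the first target are negative. On a given scene, an algorithm is therefore a random sequence of candidates whose law does not depend on the labels. Repeated queries are allowed and are charged.

An algorithm is *margin-free* if its only input is the scene. It is *informed* if it also receives a lower bound on $d_T$. It is *efficient* if, given a rational distance matrix, it produces its first $t$ queries in expected time polynomial in $t$ and the input length.

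### 2.3 Measures of Performance

The *cost* is the position of the first target in the query sequence. Our benchmark is the best informed algorithm for the given scene:

$$R_r(X)=\min_A\ \max_{l:\,d_T\ge r}\ E[\mathrm{cost}(A,X,l)].$$

The minimum is attained by a distribution on the permutations of $X$. By (1), it suffices to maximize over labelings whose target set is a single ball $B_r(x)$.

## 3 Per-Scene Bounds of Visual Search Performance

### 3.1 A Difficulty Measure Based on Fractional Covers

**Notations.** As in [1], $c_r(X)$ is the least number of sets of diameter less than $r$ that cover $X$. Let $\mathcal D$ consist of the positive distances in $X$ together with $\infty$. Note that $d_T\in\mathcal D$.

**Definition 1.** *A 'fractional $r$-cover' of $X$ is a weighting $z:X\to[0,\infty)$ under which every ball $B_r(x)$ has weight at least 1. Its least possible total weight is denoted $\tau_r(X)$, and $z_r$ denotes a weighting that attains it.*

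This is the fractional domination number of the graph joining candidates at distance less than $r$, and it is computable by linear programming. The quantities $\tau_r$, $R_r$ and $c_r$ are at least 1, do not increase with $r$, and equal 1 at $r=\infty$.

**Definition 2.** *For a task $(X,l)$, write $\tau$, $R$ and $c$ for the values of $\tau_r(X)$, $R_r(X)$ and $c_r(X)$ at $r=d_T$.*

**Theorem 1.** *The fractional cover size has the following properties.*

1. *For every scene $X$ and every $r>0$,*
$$\frac{\tau_r(X)+1}{2}\le R_r(X)\le\tau_r(X)\le c_r(X).$$
2. *There is an efficient margin-free algorithm with $E[\mathrm{cost}]<4\tau<8R$ on every task.*
3. *Let $0\le\rho<4$ and $b\ge0$. Every margin-free algorithm has $E[\mathrm{cost}]>\rho\tau+b$ on some Euclidean task.*
4. *Let $0\le\rho<8$ and $b\ge0$. Unless NP = RP, every efficient margin-free algorithm has $E[\mathrm{cost}]>\rho R+b$ on some Euclidean task.*

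**Proof of parts 1 and 2:** 1. By linear programming duality, there is a distribution on centers $x$ such that each candidate belongs to $B_r(x)$ with probability at most $1/\tau_r$. Let this random ball be the target set. For any algorithm, $\Pr(\mathrm{cost}=t)\le1/\tau_r$ for all $t$. We may assume that the cost is almost surely finite. Subtracting an independent uniform variable on $(0,1)$ from it gives a positive variable with density at most $1/\tau_r$, and hence with mean at least $\tau_r/2$. This proves the first inequality.

A sample from $z_r/\tau_r$ hits any given $r$-ball with probability at least $1/\tau_r$. Independent sampling therefore gives $R_r\le\tau_r$. Finally, placing weight 1 on a candidate from each set of a minimum cover gives a fractional $r$-cover, so $\tau_r\le c_r$.

2\. Consider the following algorithm.

**SFC – Sampling from Fractional Covers:** Compute $z_r$ for all $r\in\mathcal D$. At step $t=1,2,\ldots$, take the smallest $r\in\mathcal D$ with $\tau_r\le(t+1)/2$, and query an independent sample from $z_r/\tau_r$.

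SFC solves $O(n^2)$ linear programs and is efficient. Put $m=\lceil2\tau\rceil-1$. At each step $t\ge m$ the chosen radius is at most $d_T$, so by (1) the step succeeds with probability at least $2/(t+1)$. For $t\ge m$,

$$\Pr(\mathrm{cost}>t)\le\prod_{i=m}^t\frac{i-1}{i+1}=\frac{m(m-1)}{t(t+1)}.$$

Summing the tail probabilities gives $E[\mathrm{cost}]\le m+(m-1)<4\tau$. Part 1 gives $\tau<2R$. ∎

The remaining parts use one construction and one inequality, which we develop next.

### 3.2 Layered Scenes

We use the standard fact that a nearly equilateral metric is Euclidean.

**Lemma 1.** *Any assignment of distances in $[1,1+1/(3n)]$ to the pairs of $n$ distinct points is Euclidean.*

**Proof:** The matrix with entries $(1-d(x,y)^2)/2$ has diagonal $1/2$ and off-diagonal entries of absolute value at most $1/(2n)$. It is diagonally dominant, so it is the Gram matrix of vectors $g_x$. These satisfy $\|g_x-g_y\|^2=d(x,y)^2$. ∎

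Take disjoint nonempty finite sets $V_1,\ldots,V_K$, called *layers*. Their elements are *probes*. Write $V$ for their union and $V_{\ge j}=V_j\cup\cdots\cup V_K$. Take also a nonempty family $\Omega$ of subsets of $V$, called *markings*, and a positive integer $M$.

**Definition 3.** *The 'layered scene' consists of the probes and of $M$ further candidates, called 'anchors', for each $Z\in\Omega$. With $n$ the total number of candidates, put*

$$r_j=1+\frac{K+1-j}{3nK},\qquad 1\le j\le K+1.$$

*Distinct probes are at distance 1. An anchor of $Z$ is at distance $r_{i+1}$ from each probe in $Z\cap V_i$. All other pairs are at distance $r_1$.*

The scene is Euclidean by Lemma 1. For $j\le K$, an anchor $x$ of $Z$ and a probe $v$,

$$B_{r_j}(x)=\{x\}\cup(Z\cap V_{\ge j}),\qquad B_{r_j}(v)\supseteq V.\tag{2}$$

We draw a *random task* on this fixed scene as follows. Draw $Z$ from a specified distribution on $\Omega$, and draw one of its anchors $x$ uniformly. Independently draw a level $J\in\{1,\ldots,K\}$. The target set is $B_{r_J}(x)$.

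The margin is at least $r_J$, so $\tau\le\tau_{r_J}$ and $R\le R_{r_J}$. Any fixed $t$ queries include $x$ with probability at most $t/M$.

For the level we use a heavy-tailed distribution of the kind familiar from online bidding [5] and from [9]. Let $J^*$ be an integer variable with $\Pr(J^*>j)=1/j$ for all integers $j\ge1$. Define

$$\psi(x)=\Big(\frac{1-x}{1+x}\Big)^2\quad(0\le x\le1),\qquad\psi(x)=0\quad(x>1).$$

This function is convex and nonincreasing. For all $x\ge0$,

$$\sqrt{\psi(x)}+\sqrt{x(1-\psi(x))}\ge1,\qquad\psi(x)\le e^{-4x}.\tag{3}$$

Indeed, on $[0,1]$ the two square roots equal $(1-x)/(1+x)$ and $2x/(1+x)$, and for $x>1$ their sum is $\sqrt x$. The second inequality follows from $\ln\frac{1+x}{1-x}\ge2x$ on $[0,1)$.

**Lemma 2.** *Let $a>0$, let $j_1,\ldots,j_q$ be positive integers, and let $m_1,\ldots,m_q\ge0$. Then*

$$E\prod_{i:\,j_i\ge J^*}\psi\Big(\frac{m_i}{aj_i}\Big)\ \ge\ \frac{a}{a+m_1+\cdots+m_q}.$$

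**Proof:** Order the indices so that $j_1\le\cdots\le j_q$. Let $W_i$ be the expectation when only the first $i$ indices are used, and let $t_i=a+m_1+\cdots+m_i$. We prove $t_iW_i\ge a$ by induction, starting from $W_0=1$ and $t_0=a$.

Put $x=m_i/(aj_i)$ and $p=\psi(x)$. When $J^*>j_i$, the products defining $W_i$ and $W_{i-1}$ are both empty. Otherwise the former is $p$ times the latter. Hence

$$W_i=\frac1{j_i}+p\Big(W_{i-1}-\frac1{j_i}\Big)=pW_{i-1}+\frac{1-p}{j_i}.$$

By Cauchy–Schwarz, the induction hypothesis and (3),

$$\sqrt{t_iW_i}\ \ge\ \sqrt{p\,t_{i-1}W_{i-1}}+\sqrt{\frac{m_i(1-p)}{j_i}}\ \ge\ \sqrt a\Big(\sqrt p+\sqrt{x(1-p)}\Big)\ \ge\ \sqrt a.\qquad∎$$

**Lemma 3.** *Let $a$ be a positive integer and let $M\ge aK^2$. Partition each layer into groups, and let $j_G$ be the layer of group $G$. Suppose that for every $j\le K$ and every set $Q$ of at most $aK$ probes,*

$$\Pr(Q\cap Z\cap V_{\ge j}=\emptyset)\ \ge\prod_{G:\,j_G\ge j}\psi\Big(\frac{|Q\cap G|}{aj_G}\Big)-\frac1K.\tag{4}$$

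*Take $J=\min(J^*,K)$. Then $E[J]\le\ln K+2$, and on the random task every query sequence satisfies*

$$E[\min(\mathrm{cost},aK)]\ge a(\ln K-3).$$

**Proof:** We have $E[J]=1+\sum_{j=1}^{K-1}1/j\le\ln K+2$.

Fix $t<aK$, and let $Q$ be the set of probes among the first $t$ queries. These queries include the chosen anchor with probability at most $1/K$. Also $\Pr(J\ne J^*)=1/K$. Thus (2), (4) and Lemma 2 give

$$\Pr(\mathrm{cost}>t)\ge\frac a{a+t}-\frac3K.$$

Summing over $t=0,\ldots,aK-1$ gives at least $a\ln(K+1)-3a$. ∎

### 3.3 Optimality of the Constant 4

**Proof of Theorem 1, part 3:** Let $N=M=4K^2$. Layer $j$ has $N(j+2)$ probes and forms a single group. The marking consists of a uniformly random $N$-subset of each layer, chosen independently. Call the resulting scene $Y_K$.

By (2), weight $1/N$ on each probe of layer $j$ is a fractional $r_j$-cover. Hence

$$\tau_{r_j}(Y_K)\le j+2.\tag{5}$$

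Any $m\le N$ probes of layer $j$ are all unmarked with probability

$$\prod_{i=0}^{m-1}\Big(1-\frac N{N(j+2)-i}\Big)\ge\Big(\frac j{j+1}\Big)^m\ge e^{-m/j}.\tag{6}$$

By (3) this is at least $\psi(m/(4j))$, so Lemma 3 applies with $a=4$. Every margin-free algorithm has average cost at least $4(\ln K-3)$ on the random task. By (5), the average of $\rho\tau+b$ is at most $\rho(\ln K+4)+b$. The latter is smaller for large $K$, so some task has $E[\mathrm{cost}]>\rho\tau+b$. ∎

### 3.4 Optimality of the Constant 8

We need the following form of Feige's hardness theorem [8], as stated by Ezra, Feldman and Schlesinger [7, Proposition 3.2].

**Coverage hardness.** *Fix $L>1$ and $0<\delta<1/e$. Given a family $\mathcal S$ of subsets of a finite set $U$ and a positive integer $k$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $k$ members of $\mathcal S$ cover $U$.*
- *No: for every $m\le Lk$, any $m$ members leave at least a fraction $e^{-m/k}-\delta$ of $U$ uncovered.*

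We may assume $k\le|\mathcal S|$. Combining copies of such an instance at many scales is an idea of [9]. In our construction each scale has its own margin, which is revealed to the benchmark.

**Proof of Theorem 1, part 4:** Suppose that an efficient margin-free algorithm $A$ has $E[\mathrm{cost}]\le\rho R+b$ on all Euclidean tasks. Since $\rho<8$, we can fix an integer $K\ge2$ and a rational $\lambda$ with

$$\lambda_0:=\frac\rho2(\ln K+3)+b\ <\ \lambda\ <\ 4(\ln K-3).$$

Take a coverage instance with $L=4K$ and $\delta=1/K^2$. Layer $j$ is a single group consisting of $j$ disjoint copies of $\mathcal S$. Independently in each layer, choose a uniform copy and a uniform $u\in U$, and mark the members of that copy that contain $u$. Set $a=4k$, $M=aK^2$ and $J=\min(J^*,K)$. There are at most $K!\,|U|^K$ markings. As $K$ is fixed, the scene and the distribution of the random task can be listed in polynomial time.

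Run $A$ to obtain its first $aK$ queries. Let $F$ be the average of $\min(\mathrm{cost},aK)$ for this sequence over the random task. Compute $F$ exactly, and accept if $F<\lambda k$.

*No case.* Consider $m\le aK=Lk$ probes of layer $j$, of which $m_i$ lie in copy $i$. By convexity and (3), the probability that all are unmarked is at least

$$\frac1j\sum_{i=1}^je^{-m_i/k}-\delta\ \ge\ e^{-m/(jk)}-\delta\ \ge\ \psi\Big(\frac m{aj}\Big)-\delta.$$

Decreasing each of at most $K$ factors in $[0,1]$ by at most $\delta$ decreases their product by at most $K\delta=1/K$. Thus (4) holds. Lemma 3 gives $F\ge4k(\ln K-3)>\lambda k$ for every sequence, and we never accept.

*Yes case.* The copies of the cover form a set of $jk$ probes in layer $j$. By (2), this set meets every $r_j$-ball. Querying it in uniformly random order shows that $R_{r_j}\le(jk+1)/2\le k(j+1)/2$. The guarantee of $A$ now gives $E[F]\le\lambda_0k$. By Markov's inequality we accept with probability at least $1-\lambda_0/\lambda$, a positive constant.

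Finally, stop and reject if $A$ exceeds a sufficiently large constant multiple of its expected-time bound. A positive constant acceptance probability remains in the Yes case. We have a polynomial-time test with one-sided error for an NP-hard problem, so NP = RP. ∎

Note that the lower bound in part 1 applies to every scene. Parts 3 and 4 concern guarantees that hold for all scenes, and particular scenes may admit better constants.

## 4 Search Algorithms Based on Random Schedules

SFC leaves two matters unsettled. The barrier at $8R$ is computational, so an algorithm with more time to plan might do better. In addition, a bound on the mean says little about the chance of a very long search.

### 4.1 Search with Unlimited Computation

**Theorem 2.** *Let $\kappa=3-4\ln2$, so that $1/\kappa=4.397\ldots$*

1. *Let $0\le\rho<1/\kappa$ and $b\ge0$. Every margin-free algorithm has $E[\mathrm{cost}]>\rho R+b$ on some Euclidean task.*
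2. *There is a margin-free algorithm, with no bound on its computation time, that has $E[\mathrm{cost}]\le4.625\,R$ on every task.*

**Proof:** 1. Let layer $j$ consist of $N$ groups, each an ordered list of $j$ probes. Independently in each list, mark one position $P$ with

$$\Pr(P>m)=\psi(m/j),\qquad m=0,\ldots,j.$$

By convexity of $\psi$, the probabilities of the positions are nonincreasing along the list. Any $m$ positions therefore miss the mark with probability at least $\psi(m/j)$. Also,

$$E[P]=\sum_{m=0}^{j-1}\psi(m/j)\le1+j\int_0^1\psi(x)\,dx=1+\kappa j.$$

Let $\Omega$ consist of the markings for which, in each layer $j$, the mean marked position is at most $\kappa j+2$. By the law of large numbers we can choose $N$ so that $\Omega$ has probability at least $1-1/K$. Build the scene from $\Omega$ with $M=K^2$, and draw $Z$ conditioned on $\Omega$. The conditioning lowers the probability of any event by at most $1/K$, so (4) holds with $a=1$. By Lemma 3, every margin-free algorithm has average cost at least $\ln K-3$.

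An algorithm informed of $r_j$ can scan a uniformly chosen list of layer $j$. By (2) and the definition of $\Omega$, it hits each $r_j$-ball in expected time at most $\kappa j+2$. The average of $\rho R+b$ is therefore at most $\rho(\kappa(\ln K+2)+2)+b$. Since $\rho\kappa<1$, this is less than $\ln K-3$ for large $K$.

2\. We combine restarts, as in [14], with a random offset on the logarithmic scale, as in [5]. The growth factors are also random, and their law is chosen so that only the mean of each run matters. Put

$$w=3.16,\qquad\beta=1-\frac1w,\qquad\mu=\frac{w\ln w-w+1}{w-1}.$$

**RIS – Restarted Informed Search:**

- Draw $t_0$ with density $(w-y)/((w-1)\mu y)$ on $[1,w]$. Let $t_{i+1}=\xi_it_i$, where the $\xi_i$ are independent and uniform on $[1,w]$.
- In phase $i=0,1,\ldots$, take the smallest $r\in\mathcal D$ with $R_r\le\beta t_i$. Skip the phase if there is none.
- Draw a fresh permutation from an optimal informed algorithm for $r$. Query its first $\min(n,\lfloor t_{i+1}-t_i\rfloor)$ entries.

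At most $t_i$ queries precede phase $i$. Let $I$ be the first index with $t_I\ge R/\beta$.

We have $\mu=E[\ln\xi_0]$, and $\ln t_0$ has density $\Pr(\ln\xi_0>s)/\mu$ at $s\ge0$. With this initial law the renewal process $(\ln t_i)$ is stationary: its overshoot over any nonnegative level has the law of $\ln t_0$ [10, Ch. XI]. Since $R/\beta>1$,

$$E[t_I]=\frac R\beta\,E[t_0]=\frac R\beta\cdot\frac{w-1}{2\mu}=\frac{wR}{2\mu}.\tag{7}$$

Ignore any success before phase $I$; this can only increase the cost. For $i\ge I$, let $P_i$ be the position of the first target in the permutation of phase $i$. The chosen radius is at most $d_T$. Given the history up to the start of the phase, $P_i$ therefore has mean at most $\beta t_i$, and it is independent of $\xi_i$. The phase succeeds exactly when $t_i+P_i\le t_{i+1}$.

Set $\Phi_I=2t_I$. As long as phases fail, set $\Phi_{i+1}=2t_{i+1}$. At the first success, set $\Phi_{i+1}=t_i+P_i$ and keep this value thereafter. Then $\mathrm{cost}\le\lim_i\Phi_i$ almost surely, since $t_i\to\infty$.

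Suppose that phases $I,\ldots,i-1$ have failed. Condition on the history and on $P_i$, and put $y=1+P_i/t_i$. If $y\le w$, the conditional mean of $\Phi_{i+1}/t_i$ is

$$\frac{(w-y)y+\int_1^y2\xi\,d\xi}{w-1}=\frac{wy-1}{w-1}=1+\frac{P_i}{\beta t_i}.$$

If $y>w$, it is $w+1$, which is smaller than $(wy-1)/(w-1)$. Averaging over $P_i$ shows that the conditional mean of $\Phi_{i+1}$ is at most $2t_i=\Phi_i$.

Thus $\Phi_I,\Phi_{I+1},\ldots$ is a nonnegative supermartingale. By Fatou's lemma and (7),

$$E[\mathrm{cost}]\le2E[t_I]=\frac{w(w-1)}{w\ln w-w+1}\,R<4.625\,R.\qquad∎$$

Note that the lower bound exceeds the factor 4 that doubling gives for deterministic search. When each is measured against its own informed optimum, randomized search loses strictly more from an unknown margin than deterministic search does.

### 4.2 The Distribution of the Search Time

**Definition 4.** *A nonincreasing function $\phi:(0,\infty)\to[0,1]$ is an 'attainable tail' if some margin-free algorithm satisfies $\Pr(\mathrm{cost}>t)\le\phi(t/\tau)$ for all tasks and all integers $t\ge1$.*

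Write $\ln^+x=\max(0,\ln x)$ and $f_u(v)=v\ln^+(u/v)$.

**Theorem 3.** *A nonincreasing $\phi:(0,\infty)\to[0,1]$ is an attainable tail if and only if there is a probability measure $\pi$ on $(0,\infty)$ such that*

$$\phi(u)\ge\exp\Big(-\int f_u\,d\pi\Big)\quad\text{for all }u>0.\tag{8}$$

*The condition is necessary even if only Euclidean tasks are considered.*

**Proof:** *Necessity.* Run an algorithm attaining $\phi$ on the scene $Y_K$ of Sect. 3.3. Let $s_i$ be the layer of its $i$-th query, with $s_i=1$ for an anchor, and put $v_i=i/s_i$. Let $\pi_K$ be the mixture of the laws of $v_1,\ldots,v_K$ with weights $1/(iH_K)$, where $H_K=\sum_{i\le K}1/i$.

Pass to a subsequence along which $\pi_K$ converges weakly to a probability measure $\pi$ on the compact interval $[0,\infty]$. Extended by zero at both endpoints, each $f_u$ is continuous there and is at most $u/e$.

Draw $\sigma$ with density $1/(\sigma\ln K)$ on $[1,K]$, and use the random task with $J=\lceil\sigma\rceil$. Fix $u>0$ and define

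$$\Lambda=\sum_{i\le u\sigma}\frac{\mathbf 1[s_i\ge\sigma]}{s_i}.$$

For large $K$ we have $uK\le N$. By (6), independence of the layers and Jensen's inequality,

$$\Pr(\mathrm{cost}>u\sigma)\ge E[e^{-\Lambda}]-\frac{uK}M\ge e^{-E[\Lambda]}-o(1).$$

Query $i$ contributes to $\Lambda$ only when $i/u\le\sigma\le s_i$. Consequently,

$$E[\Lambda]\le\frac1{\ln K}\sum_{i\le uK}\frac{E[f_u(v_i)]}i\le\frac{H_K}{\ln K}\int f_u\,d\pi_K+\frac{u\ln^+u}{e\ln K}\ \longrightarrow\ \int f_u\,d\pi.$$

Now let $0<u'<u$. By (5) we have $\tau\le\sigma+3$, and $\sigma\to\infty$ in probability. Hence $\lfloor u\sigma\rfloor\ge u'\tau$ with probability tending to 1. The assumed guarantee gives $\Pr(\mathrm{cost}>u\sigma)\le\phi(u')+o(1)$.

It follows that $\phi(u')\ge\exp(-\int f_u\,d\pi)$. Letting $u\downarrow u'$ gives (8), by dominated convergence. Any mass of $\pi$ at $0$ or $\infty$ can be moved to 1, since this can only increase the integrals.

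*Sufficiency.* Modify SFC as follows. At step $i$, independently draw $v$ from $\pi$ and $\theta$ uniformly from $(i-1,i)$. Sample from $z_r/\tau_r$ for the smallest $r\in\mathcal D$ with $\tau_r\le\max(1,\theta/v)$.

When $\theta\ge v\tau$, the step succeeds with probability at least $v/\theta$. The success probabilities of the first $t$ steps therefore sum to at least

$$\int\!\!\int_0^t\mathbf 1[\theta\ge v\tau]\,\frac v\theta\,d\theta\,d\pi(v)=\int f_{t/\tau}\,d\pi.$$

The steps are independent, so $\Pr(\mathrm{cost}>t)\le\exp(-\int f_{t/\tau}\,d\pi)\le\phi(t/\tau)$. ∎

Note that $u^{-1}\int f_u\,d\pi\to0$ as $u\to\infty$, by dominated convergence. No margin-free algorithm can therefore guarantee a tail $Ce^{-\alpha t/\tau}$ with fixed $C,\alpha>0$. An algorithm that knows $d_T$ obtains $e^{-t/\tau}$ by independent sampling.

## 5 Comparison with FLNN and Minimum-Cover-Size

The gain over FLNN can be linear in the number of candidates. The same is true of every algorithm that shares its exact guarantee.

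**Proposition 1.** *For every even $n\ge4$ there is a Euclidean scene with $n$ candidates with the following property. Any margin-free algorithm that almost surely uses at most $c$ queries on every task has expected cost at least $n/8$ on some task of this scene with $\tau\le2$. On that task SFC has expected cost at most 5.*

**Proof:** Write $n=2q+2$ and $\epsilon=1/(6n)$. Take two hubs at distance 1. Each has $q$ leaves of its own at distance $1+\epsilon$. All other distances are $1+2\epsilon$. The scene is Euclidean by Lemma 1.

The balls of radius $1+\epsilon$ are the pair of hubs and the individual leaves. These $2q+1$ disjoint sets form a cover, and each is the target set of a task with $c\le2q+1$. The first $2q+1$ queries must therefore consist of all the leaves and exactly one hub.

Now let the targets be a uniformly chosen leaf and its hub. This set is a ball of radius $1+2\epsilon$. Every ball of that radius contains a hub, so $\tau\le2$. For the $q$ leaves whose hub was omitted, the costs are distinct positive integers. The average cost is thus at least $\frac1{2q}\cdot\frac{q(q+1)}2=n/8$.

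For SFC, the proof of Theorem 1 gives the bound $2m-1$ with $m\le3$. ∎

On other scenes $4\tau$ can exceed $c$, but the two guarantees can be combined. Fix an integer $s\ge1$, and alternate $s$ queries of FLNN with one query of SFC, each algorithm keeping its own history. The result is efficient and margin-free. It always uses at most $(1+1/s)c$ queries, and its expected cost is less than $4(s+1)\tau$. Thus any fixed relative slack in the bound of [1] allows a constant ratio on every scene, while Proposition 1 shows that some slack is necessary.

## 6 Discussion

The fractional cover size determines the randomized difficulty of each scene and margin within a factor 2, and it can be computed in polynomial time. SFC attains the best constant relative to this measure. Unless NP = RP, it also attains the best polynomial-time ratio to the informed optimum.

With unlimited computation we have not determined the exact ratio: Theorem 2 leaves the interval from 4.397 to 4.625. The layered scenes have high dimension, and better constants may be possible in a fixed low-dimensional feature space. Finally, as in the theorem of [1], our results concern the first target and an error-free recognizer. Per-scene bounds for several targets would have to account for the information carried by positive answers.
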